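\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\la{\lambda}
\def\Ga{\Gamma}
\def\cE{\mathcal{E}}
\def\cI{\mathcal{I}}
\def\cT{\mathcal{T}}
\def\cU{\mathcal{U}}
\def\diag{\mathrm{diag}}
\def\Var{\mathrm{Var}}
\def\hb{\ \vrule height0.18cm width0.14cm\medskip}

\title{Sharp Blow-up Rates in a Time-Inconsistent Stochastic Linear-quadratic Differential Game with Cheap Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the equilibrium of the two-person time-inconsistent linear-quadratic game of Zhou and Zong depends on the size $\eps$ of the control weights. The state equation is scalar and homogeneous, the coefficients are deterministic, $D'D$ is uniformly positive, and $B=\la D'C$ with $\la>0$. The costs are convex, with non-negative parameters. The equilibrium costs are then at most $\exp(K\eps^{-2})$, and at most $\exp(K\eps^{-2/(1+\la)})$ if there are no state-dependent terms. We show that both exponents are attained, for every $\la>0$ and every horizon, by games with constant coefficients which satisfy the hypotheses of Zhou and Zong. A third exponent, $1/(1+\la)$, also occurs. When $\la\ge1$, the lower bound $\exp(c\eps^{-2})$ in our example holds even for approximate equilibria with a small fixed tolerance. At $\eps=0$ these games have no equilibrium, which disproves the existence theorem stated for the singular case. For a state equation with constant coefficients, the signs of two explicit numbers decide whether such a blow-up is possible.
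\end{abstract}

\section{Introduction}

A plan that is optimal today may be abandoned tomorrow if the objective involves a conditional variance or the current state. Since Strotz \cite{Str}, a standard response has been to look for a plan from which no future self wishes to deviate. In continuous time this approach was developed by Ekeland and Lazrak \cite{EkL} for non-exponential discounting, and by Basak and Chabakauri \cite{BaC} and Bj\"ork, Murgoci and Zhou \cite{BMZ} for mean-variance criteria. For linear-quadratic (LQ) control, Hu, Jin and Zhou \cite{HJZ,HJZ2} introduced open-loop equilibria, characterized them by a flow of forward-backward stochastic differential equations, and constructed them for a scalar state. Yong \cite{Yon} treated mean-field dynamics.

Zhou and Zong \cite{ZZ} carried the model of \cite{HJZ} over to two players who act on the drift and the diffusion of a common state. For a scalar state and deterministic coefficients, they reduced the game to a Riccati system. They stated that this system is solvable if $B=\la D'C$ and a further inequality between $C$ and $D$ holds. There is one theorem for uniformly positive control weights \cite[Theorem 4.3]{ZZ} and another for zero control weights \cite[Theorem 4.4]{ZZ}. Later work on time-inconsistent games includes \cite{MoY,NSZ,PoR}; for the time-consistent nonzero-sum game, see Sun and Yong \cite{SuY}.

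The two cases of \cite{ZZ} are joined by the cheap control limit, in which the control weights are multiplied by $\eps\downarrow0$. This limit is classical in optimal control \cite{KwS}, where the optimal cost can only decrease as $\eps$ does. Sun, Li and Yong \cite{SLY} used it to characterize open-loop solvability. For time-consistent games it has been studied by Priuli \cite{Pri} and by Glizer and Turetsky \cite{GT1,GT2}, among others. For a single time-inconsistent controller, the Riccati system at $\eps=0$ is solvable under the sign conditions of \cite[Theorem 4.3]{HJZ}. We know of no earlier estimate of the growth of equilibria in this limit for a time-inconsistent game.

In this paper we show that the game of \cite{ZZ} can behave very badly in the limit, and we find the exact worst-case rates. We work with a homogeneous scalar state equation under assumption (H) of Section 2, whose main requirements are $D'D\succeq\delta I$ and $B=\la D'C$ with $\la>0$. Let $X^\eps$ be the equilibrium state and
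\[
\cE(\eps)=\log\big(\E|X^\eps_T|^2/x_0^2\big).
\]
When $\cE(\eps)$ is large, the equilibrium cost of each player is comparable to $x_0^2e^{\cE(\eps)}$, although both players would pay $O(x_0^2)$ if neither acted. We prove that $\cE(\eps)=O(\eps^{-2})$ in general, and that $\cE(\eps)=O(\eps^{-2/(1+\la)})$ if there are no state-dependent terms. Moreover, $\cE$ stays bounded exactly when the Riccati system at $\eps=0$ is solvable on the whole horizon.

The main results are the lower bounds. Suppose that the coefficients are constant and that the system at $\eps=0$ breaks down strictly inside the horizon. The two sources of time inconsistency then lead to different rates.
\begin{itemize}
\item If the breakdown is transversal, which requires a state-dependent term, then $\cE(\eps)\asymp\eps^{-2}$ (Theorem \ref{Th:state}). If in addition $\la\ge1$ and both running state costs are positive, the lower bound holds for every approximate equilibrium with a small tolerance independent of $\eps$ (Theorem \ref{Th:approx}).
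\item If there are no state-dependent terms, then at least one player has no running state cost. If neither has one, $\cE(\eps)\asymp\eps^{-2/(1+\la)}$. If exactly one has one and the controls are scalar, $\cE(\eps)\asymp\eps^{-1/(1+\la)}$ (Theorem \ref{Th:variance}).
\end{itemize}
For every $\la>0$ and every horizon, all three rates occur for a single state equation which satisfies the inequalities imposed in \cite{ZZ} (Theorem \ref{Th:main}). Thus our upper bounds cannot be improved under those inequalities, and \cite[Theorem 4.4]{ZZ} is false as stated. For constant coefficients, the condition that is necessary and sufficient for solvability at $\eps=0$ for all costs and horizons is that two numbers $w_1,w_2$, computed from $C$ and $D$, be non-negative (Theorem \ref{Th:criterion}).

The paper proceeds as follows. Section 2 describes the game and recalls the equilibrium condition. Section 3 contains the upper bounds and the solvability criterion for $\eps=0$. In Section 4 we prove the lower bounds and give the examples.

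\section{Problem setting}

Fix $T>0$ and a $d$-dimensional Brownian motion $W$ with augmented filtration $(\mathcal F_t)$. We write $\E_t=\E[\,\cdot\,|\mathcal F_t]$, and a prime denotes transposition. A strategy pair is an element $u=(u_1,u_2)$ of the space $\cU=L^2_{\mathcal F}(0,T;\R^l\times\R^l)$ of adapted square-integrable processes. It determines a scalar state by
\begin{equation}\label{state}
dX_s=[AX_s+B_1'u_{1,s}+B_2'u_{2,s}]ds+[CX_s+D_1u_{1,s}+D_2u_{2,s}]'dW_s,\qquad X_0=x_0\ne0 .
\end{equation}
For $\eps\in[0,1]$, the cost of player $i$ at time $t$ is
\begin{align}
J_i^\eps(t,x_t;u)={}&\frac12\E_t\int_t^T\big[Q_iX_s^2+\eps\,u_{i,s}'R_iu_{i,s}\big]ds+\frac{G_i}2\E_t[X_T^2]\nonumber\\
&-\frac{h_i}2(\E_t[X_T])^2-\la_ix_t\E_t[X_T].\label{cost}
\end{align}
This is the scalar game of \cite{ZZ} without inhomogeneous terms and with control weights $\eps R_i$. The last term of \eqref{cost} is the state-dependent term. We call the game with $\eps=0$ \emph{singular}. Put $D=(D_1,D_2)$ and $R=\diag(R_1,R_2)$. The following is assumed throughout.

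\medskip
\noindent{\bf (H)} $A,C,D_i,Q_i,R_i$ are bounded measurable deterministic functions of time, with values in $\R$, $\R^d$, $\R^{d\times l}$, $[0,\infty)$ and the symmetric $l\times l$ matrices. There are constants $\la,\delta>0$ such that
\[
B_i=\la D_i'C,\qquad D'D\succeq\delta I,\qquad R\succeq\delta I .
\]
The constants in \eqref{cost} satisfy $G_i>0$, $0\le h_i\le G_i$ and $\la_i\ge0$.
\medskip

The letters $c,K$ denote positive constants which may change from line to line. They, and the constants in $O(\cdot)$, may depend on $T$ and on the data in (H), but not on $\eps$, $x_0$ or $u$. We write $f\asymp g$ if $cg\le f\le Kg$; for functions of $\eps$ this is meant for all small $\eps>0$.

\begin{definition}
A pair $u\in\cU$ with state $X$ is an equilibrium if
\[
\liminf_{\varrho\downarrow0}\frac{J_i^\eps(t,X_t;u^{i,t,\varrho,v})-J_i^\eps(t,X_t;u)}{\varrho}\ge0
\]
for $i=1,2$, all $t\in[0,T)$ and all $v\in L^2_{\mathcal F_t}(\Omega;\R^l)$. Here $u^{i,t,\varrho,v}$ is obtained from $u$ by adding $v\mathbf 1_{[t,t+\varrho)}$ to $u_i$.
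\end{definition}

We use the lower limit, as in \cite{HJZ2}. Hence our non-existence results also apply to the definition of \cite{ZZ}, which asks for a limit.

Given $u\in\cU$, let $(\hat p_i,k_i)$ solve the backward stochastic differential equation (BSDE)
\[
d\hat p_i=-[A\hat p_i+C'k_i+Q_iX]dt+k_i'dW,\qquad \hat p_{i,T}=G_iX_T .
\]
Set $q_t=e^{\int_t^TA}\E_t[X_T]$, $\Ga_i=\la_ie^{\int_t^TA}$ and
\begin{equation}\label{Lambda}
\Lambda_i=\eps R_iu_i+B_i(\hat p_i-h_iq-\Ga_iX)+D_i'k_i,\qquad \Lambda=\Lambda^\eps(u)=(\Lambda_1,\Lambda_2).
\end{equation}
The first-order adjoint process of \cite{HJZ2,ZZ} is $p_i(s;t)=\hat p_{i,s}-e^{\int_s^TA}(h_i\E_t[X_T]+\la_iX_t)$, so $\Lambda_{i,t}$ is the quantity denoted there by $\Lambda_i(t;t)$.

\begin{proposition}[{\cite[Theorem 3.5]{HJZ2}, \cite[Theorem 3.3]{ZZ}}]\label{Pr:char}
A pair $u\in\cU$ is an equilibrium if and only if $\Lambda^\eps(u)=0$, $dt\otimes d\mathbb P$-a.e.
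\end{proposition}

The theorem in \cite{HJZ2} concerns one controller, with a non-negative control weight and square-integrable adapted inhomogeneous terms in the state equation. It applies to each player once the opponent's control is absorbed into those terms.

We call $\|\Lambda^\eps(u)\|=(\E\int_0^T|\Lambda_t|^2dt)^{1/2}$ the \emph{defect} of $u$. An approximate equilibrium is a pair whose defect is small compared with $|x_0|$.

The next lemma shows that $\E X_T^2$ measures the cost of any strategy pair.

\begin{lemma}\label{Lm:moment}
Let $u\in\cU$ and $\xi(t)=\E X_t^2$. Then
\begin{equation}\label{moment}
\xi(t)\ge cx_0^2,\qquad \frac{d\xi}{dt}\ge\frac\delta2\E|u_t|^2-K\xi(t),
\end{equation}
and, for $i=1,2$,
\begin{equation}\label{costsize}
c\,\xi(T)-Kx_0^2\le J_i^\eps(0,x_0;u)\le K\xi(T).
\end{equation}
\end{lemma}

{\bf Proof.} Let $dL=L[(\la|C|^2-A)dt-\la C'dW]$ with $L_0=1$. Since $B_i=\la D_i'C$, the product $LX$ has no drift. Its supremum is integrable, so $\E[L_tX_t]=x_0$. The Cauchy--Schwarz inequality gives the first part of \eqref{moment}. The second part follows from
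\begin{equation}\label{dxi}
\frac{d\xi}{dt}=\E\big[(2A+|C|^2)X^2+2(1+\la)XC'Du+|Du|^2\big].
\end{equation}
Integrating the differential inequality gives $\sup_t\xi(t)+\E\int_0^T|u|^2dt\le K\xi(T)$, and hence the upper bound in \eqref{costsize}.

From $x_0=\E L_T\,\E X_T+\mathrm{Cov}(L_T,X_T)$ we get $\xi(T)\le K(x_0^2+\Var X_T)$. Since $h_i\le G_i$, we also have $J_i^\eps\ge\frac12G_i\Var X_T-\la_i|x_0|\xi(T)^{1/2}$. These two inequalities give the lower bound.\hb

\section{Upper bounds and the singular game}

From now on, deterministic functions are written in the backward time $\tau=T-t$, and a dot means $d/d\tau$. When they appear together with stochastic processes at time $t$, they are evaluated at $\tau=T-t$. The Riccati system of \cite[Section 4.1]{ZZ}, with one auxiliary unknown $U$ added, is
\begin{equation}\label{Ric}
\left\{\begin{array}{ll}
\dot M_i=aM_i+Q_i,& M_i(0)=G_i,\quad i=1,2,\\[2pt]
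\dot U=aU,& U(0)=1,\\[2pt]
\dot n=(2A+\la C'D\alpha)n,\quad& n(0)=1.
\end{array}\right.
\end{equation}
Here $a=2A+|C|^2+(1+\la)C'D\alpha$, and $\alpha\in\R^{2l}$ is defined by
\begin{equation}\label{alpha}
(\eps R+MD'D)\alpha=[\la(N+\Ga)-(1+\la)M]D'C ,
\end{equation}
where $N_i=h_in$, $M=\diag(M_1I_l,M_2I_l)$, and $N,\Ga$ are formed in the same way. By a solution we always mean one with $M_1,M_2,U,n>0$. A superscript $\eps$ is added when needed.

Put $\theta=\la/(1+\la)$ and $\gamma=(2A-\la|C|^2)/(1+\la)$. Differentiating $M_i/U$ and $\log n-\theta\log U$, we find
\begin{equation}\label{integrals}
M_i=U\Big(G_i+\int_0^\tau\frac{Q_i}U\Big)\ge G_iU,\qquad n=U^\theta e^{\int_0^\tau\gamma}\asymp U^\theta .
\end{equation}
The second relation is the origin of the exponent $1-\theta=1/(1+\la)$.

\begin{lemma}\label{Lm:matrix}
For $\eps\ge0$ and $M_1,M_2>0$, the matrix $\eps R+MD'D$ is invertible, and
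\[
|(\eps R+MD'D)^{-1}y|\le K\sum_{i=1}^2\frac{|y_i|}{M_i+\eps},\qquad y=(y_1,y_2)\in\R^l\times\R^l .
\]
In particular,
\begin{equation}\label{gain}
|\alpha|\le K\Big(1+\sum_{i=1}^2\frac{N_i+\Ga_i}{M_i+\eps}\Big).
\end{equation}
\end{lemma}

{\bf Proof.} Let $S=D'D$ and $\Theta=\diag(\vartheta_1I_l,\vartheta_2I_l)$ with $\vartheta_i=\eps/(M_i+\eps)$. Then
\[
\eps R+MS=(\eps I+M)[\Theta R+(I-\Theta)S].
\]
We claim that the last factor is invertible for every $(\vartheta_1,\vartheta_2)\in[0,1]^2$. If it annihilates $x=(x_1,x_2)$, then $\vartheta_ix_i'R_ix_i+(1-\vartheta_i)x_i'(Sx)_i=0$. This gives $x_i'(Sx)_i\le0$ when $\vartheta_i<1$, and $x_i=0$ when $\vartheta_i=1$. Hence $x'Sx\le0$ and $x=0$. The triples $(\Theta,R,S)$ lie in a compact set on which $R,S\succeq\delta I$, so the inverse of this factor is uniformly bounded.\hb

Thus \eqref{Ric} has a unique maximal solution for each $\eps\in[0,1]$. The solution can be continued as long as $\alpha$ stays bounded, because it then stays in a compact subset of $(0,\infty)^4$.

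\begin{lemma}\label{Lm:apriori}
On the interval of existence, $U+|\dot U|+n\le K$. If $\inf Q_i>0$, then on that interval
\begin{equation}\label{L1}
\int\frac U{M_i^2}\,d\tau+\int\frac n{M_i}\,d\tau\le K .
\end{equation}
\end{lemma}

{\bf Proof.} By \eqref{integrals} and \eqref{gain}, $|\dot U|\le K(U+U^\theta+1)\le K(1+U)$. This gives the first claim.

The ratio $r=U/M_i$ satisfies $\dot r=-Q_ir/M_i$, so $\int Q_ir^p/M_i\le G_i^{-p}/p$ for every $p>0$. The choice $p=1$ bounds the first integral. For the second, take $p=\theta$ and note that $U^\theta/M_i\le K$ where $M_i\ge1$, while $U^\theta/M_i\le r^\theta/M_i$ where $M_i\le1$.\hb

We now compare an arbitrary strategy pair with the feedback $\alpha X$. The substitution is the one used to prove uniqueness in \cite[Theorem 4.1]{HJZ2} and \cite[Theorem 4.1]{ZZ}. We keep the term $\Lambda$, since it is needed for approximate equilibria.

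\begin{proposition}\label{Pr:rep}
Suppose that \eqref{Ric} has a solution on $[0,\tau_1]$, and let $u\in\cU$. For $t\in[T-\tau_1,T]$ define
\[
\beta=u-\alpha X,\quad Y_0=q-nX,\quad Y_i=\hat p_i-M_iX,\quad Z_i=k_i-M_i(CX+Du),\qquad i=1,2 .
\]
Then $Y_0,Y_1,Y_2$ vanish at $t=T$, and, for a square-integrable process $Z_0$,
\begin{align}
dY_i&=-[AY_i+C'Z_i+(1+\la)M_iC'D\beta]dt+Z_i'dW,\label{Yi}\\
dY_0&=-[AY_0+\la nC'D\beta]dt+Z_0'dW,\label{Y0}\\
\Lambda_i&=[(\eps R+MD'D)\beta]_i+B_i(Y_i-h_iY_0)+D_i'Z_i .\label{Lbeta}
\end{align}
Moreover, $\Lambda=0$ a.e.\ on $[T-\tau_1,T]$ if and only if $\beta=0$ a.e.\ there.
\end{proposition}

{\bf Proof.} In forward time, the drifts of $M_iX$ and $nX$ are
\[
-(aM_i+Q_i)X+M_i(AX+\la C'Du),\qquad -(2A+\la C'D\alpha)nX+n(AX+\la C'Du).
\]
By martingale representation, $q$ is an It\^o process with drift $-Aq$. Subtracting and inserting $u=\alpha X+\beta$ gives \eqref{Yi} and \eqref{Y0}. Substitution in \eqref{Lambda} gives \eqref{Lbeta}, the coefficient of $X$ being zero by \eqref{alpha}.

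If $\Lambda=0$, then \eqref{Lbeta} expresses $\beta$ as a bounded linear function of the $Y_j$ and $Z_j$. So under either of the conditions $\Lambda=0$ and $\beta=0$, equations \eqref{Yi}--\eqref{Y0} form a homogeneous linear BSDE with bounded coefficients and zero terminal value. Its only solution is zero \cite[Chapter 7]{YoZ}, and \eqref{Lbeta} gives the other condition.\hb

\begin{theorem}\label{Th:upper}
Assume (H). For $0<\eps\le1$, the game has exactly one equilibrium, namely $u^\eps=\alpha^\eps X^\eps$. The quantity $\cE(\eps)=\log(\E|X_T^\eps|^2/x_0^2)$ satisfies
\[
\cE(\eps)\le K\eps^{-2},\qquad\text{and}\qquad \cE(\eps)\le K\eps^{-2/(1+\la)}\quad\text{if }\la_1=\la_2=0 .
\]
\end{theorem}

{\bf Proof.} Since $U^\theta/(U+\eps)\le\eps^{\theta-1}$, formulas \eqref{integrals} and \eqref{gain} give
\begin{equation}\label{supgain}
|\alpha^\eps|\le K\big(\eps^{\theta-1}+(\la_1+\la_2)\eps^{-1}\big).
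\end{equation}
So the solution exists on $[0,T]$, and Propositions \ref{Pr:char} and \ref{Pr:rep} identify the equilibrium. By \eqref{dxi},
\[
\cE(\eps)=\int_0^T\big[2A+|C|^2+2(1+\la)C'D\alpha^\eps+|D\alpha^\eps|^2\big]d\tau .
\]
Therefore
\begin{equation}\label{EI}
c\,\cI(\eps)-K\le\cE(\eps)\le K(\cI(\eps)+1),\qquad\text{where }\ \cI(\eps)=\int_0^T|\alpha^\eps|^2d\tau ,
\end{equation}
and the bounds follow from \eqref{supgain}.\hb

For $\eps=0$ the solution need not be global. We say that the singular system \emph{breaks down at} $T_0\in(0,T]$ if its maximal interval is $[0,T_0)$. To see when this can happen, define
\begin{equation}\label{w}
z=(z_1,z_2)=(D'D)^{-1}D'C,\qquad w_i=z_i'D_i'C .
\end{equation}
The vector $D_1z_1+D_2z_2$ is the orthogonal projection of $C$ on the range of $D$, and $w_1+w_2$ is its squared length. One of the $w_i$ may nevertheless be negative. Multiplying \eqref{alpha} on the left by $z'M^{-1}$, we obtain
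\begin{equation}\label{key}
C'D\alpha=-(1+\la)(w_1+w_2)+\la\sum_{i=1}^2w_i\frac{N_i+\Ga_i}{M_i}-\eps z'M^{-1}R\alpha .
\end{equation}

\begin{theorem}\label{Th:singular}
Assume (H).

(i) If the singular system does not break down, then the singular game has a unique equilibrium, and $\sup_{0<\eps\le1}\cE(\eps)<\infty$.

(ii) If it breaks down at $T_0$, then $U^0(\tau)\to0$ as $\tau\uparrow T_0$, and the singular game has no equilibrium. Moreover, $\cE(\eps)\to\infty$ and $X_T^\eps\to0$ in probability as $\eps\downarrow0$.

(iii) There is no breakdown if $w_1,w_2\ge0$ a.e. There is also none if $\la_1=\la_2=0$ and $\inf Q_i>0$ for both $i$.
\end{theorem}

{\bf Proof.} The right side of \eqref{Ric} is locally Lipschitz in $(M_1,M_2,U,n,\eps)\in(0,\infty)^4\times[0,1]$, uniformly in $\tau$. Hence, as $\eps\downarrow0$, the solutions and the gains $\alpha^\eps$ converge uniformly on every compact interval on which the singular solution exists. Together with Propositions \ref{Pr:char} and \ref{Pr:rep} and Theorem \ref{Th:upper}, this proves (i).

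(ii) By Lemma \ref{Lm:apriori}, $U^0$ has a limit at $T_0$. If the limit were positive, $\alpha^0$ would be bounded by \eqref{integrals} and \eqref{gain}, and the solution would extend. So the limit is zero. Since $\dot U=aU$, it follows that $\int_0^{T_0}|\alpha^0|=\infty$, and thus $\int_0^{T_0}|\alpha^0|^2=\infty$. By Proposition \ref{Pr:rep}, an equilibrium of the singular game must equal $\alpha^0X$ for $t>T-T_0$. Then \eqref{moment} gives
\[
\E\int_0^T|u|^2dt\ge cx_0^2\int_0^{T_0}|\alpha^0|^2d\tau=\infty ,
\]
which contradicts $u\in\cU$.

Fatou's lemma gives $\cI(\eps)\to\infty$, so $\cE(\eps)\to\infty$. The variable $\log(X_T^\eps/x_0)$ is Gaussian with variance $\Sigma=\int_0^T|C+D\alpha^\eps|^2\to\infty$. Its mean is $\log n^\eps(T)-\int_0^TA-\Sigma/2\le K-\Sigma/2$. Hence $X^\eps_T\to0$ in probability.

(iii) In the first case, \eqref{key} gives $a\ge-K$ at $\eps=0$. In the second case, \eqref{gain} and \eqref{L1} give $\int|a|\le K$. In both cases $U^0\ge c$, so (ii) excludes a breakdown.\hb

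{\bf Remark.} A blow-up needs both time inconsistency and a second player. If $h_i=\la_i=0$ for both $i$, then \eqref{gain} gives $|\alpha^\eps|\le K$. For a single controller, the sum in \eqref{key} has one term, whose weight $C'D(D'D)^{-1}D'C$ is non-negative.

\section{Sharp lower bounds when coefficients are constant}

In this section all coefficients are constant in time. In Sections 4.1--4.3 we also assume that the singular system breaks down at some $T_0<T$. Section 4.4 shows that this does happen.

\subsection{The idea and the behaviour near the breakdown time}

When $\eps>0$, the solution of \eqref{Ric} remains positive beyond $T_0$. The only term in \eqref{key} which distinguishes it from the singular solution is the last one, of size $\eps|\alpha|/M_i$. This term must therefore be large on average after $T_0$, and that forces $\alpha$ to be large.

Number the players so that $Q_1/G_1\le Q_2/G_2$. As in \cite{ZZ}, we use the ratio $m=M_1/M_2$. Put
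\[
m_*=Q_1/Q_2\quad\text{if }Q_2>0,\qquad m_*=G_1/G_2\quad\text{if }Q_2=0 .
\]
By \eqref{integrals}, $m=(G_1+Q_1y)/(G_2+Q_2y)$ with $y=\int_0^\tau U^{-1}$. So $m$ is non-increasing and takes values in $[m_*,G_1/G_2]$. In particular, $M_2\ge cM_1$. With $\kappa=2A+|C|^2-(1+\la)^2(w_1+w_2)$, identity \eqref{key} gives
\begin{equation}\label{M1}
\dot M_1=\kappa M_1+Q_1+\la(1+\la)\big[w_1(N_1+\Ga_1)+mw_2(N_2+\Ga_2)\big]+O(\eps|\alpha|).
\end{equation}
By \eqref{supgain}, $\eps|\alpha|\le K$. Hence $|\dot M_1|\le K(1+M_1)$, and $M_1$ is bounded and Lipschitz uniformly in $\eps\in[0,1]$. We write $\cT_\sigma=[T_0-\sigma,T_0+\sigma]$.

\begin{lemma}\label{Lm:near}
(i) $M_1^0\to0$, $n^0\to0$ and $m^0\to m_*$ as $\tau\uparrow T_0$.

(ii) We have
\[
\lim_{\sigma\downarrow0}\ \limsup_{\eps\downarrow0}\ \sup_{\cT_\sigma}\big(M_1^\eps+n^\eps+|m^\eps-m_*|\big)=0 .
\]
In particular, $M_1^\eps(T_0)\to0$ as $\eps\downarrow0$.
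\end{lemma}

{\bf Proof.} (i) By Lemma \ref{Lm:apriori} and Theorem \ref{Th:singular}(ii), $U^0\le K(T_0-\tau)$. So $n^0\to0$ and $y\to\infty$, and the latter gives $m^0\to m_*$. The Lipschitz function $M_1^0$ has a limit. If it were positive, $M_2^0$ would also stay away from zero and $\alpha^0$ would be bounded, which is impossible.

(ii) On $\cT_\sigma$ we have
\[
M_1^\eps\le M_1^\eps(T_0-\sigma)+K\sigma,\qquad n^\eps\le K(M_1^\eps)^\theta,\qquad m_*\le m^\eps\le m^\eps(T_0-\sigma).
\]
As $\eps\downarrow0$, the values at $T_0-\sigma$ converge to those of the singular solution. Now let $\sigma\downarrow0$ and use (i).\hb

\subsection{The state-dependent term}

By \eqref{M1} and Lemma \ref{Lm:near}(i), $M_1^0$ reaches zero with slope
\begin{equation}\label{Psi}
\Psi=Q_1+\la(1+\la)(w_1\la_1+m_*w_2\la_2)e^{AT_0}.
\end{equation}
Necessarily $\Psi\le0$. We call the breakdown \emph{transversal} if $\Psi\ne0$. This is possible only if some $\la_i$ is positive.

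\begin{theorem}\label{Th:state}
Assume (H) with constant coefficients. If the singular system breaks down transversally at $T_0<T$, then $\cI(\eps)\asymp\eps^{-2}$ and $\cE(\eps)\asymp\eps^{-2}$.
\end{theorem}

{\bf Proof.} We have $\Psi<0$. By \eqref{M1} and Lemma \ref{Lm:near}(ii), there is $\sigma>0$ such that $\dot M_1^\eps\le\Psi/2+K\eps|\alpha^\eps|$ on $\cT_\sigma$ for all small $\eps$. Hence
\[
0<M_1^\eps(T_0+\sigma)\le M_1^\eps(T_0)+\frac{\sigma\Psi}2+K\eps\int_{T_0}^{T_0+\sigma}|\alpha^\eps|\,d\tau .
\]
Since $M_1^\eps(T_0)\to0$, the integral is at least $c/\eps$. The Cauchy--Schwarz inequality gives $\cI(\eps)\ge c\eps^{-2}$, and we conclude by \eqref{supgain} and \eqref{EI}.\hb

One might hope to avoid such costs by relaxing the equilibrium condition. The next theorem gives conditions under which this fails, even for a tolerance that does not shrink with $\eps$.

\begin{theorem}\label{Th:approx}
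In the setting of Theorem \ref{Th:state}, suppose that $Q_1,Q_2>0$, and that either $\la\ge1$ or $h_1=h_2=0$. Then there are $\eta,c,\eps_0>0$ with the following properties.

(i) If $0<\eps\le\eps_0$ and $u\in\cU$ has defect $\|\Lambda^\eps(u)\|\le\eta|x_0|$, then $\E X_T^2$ and both costs $J_i^\eps(0,x_0;u)$ are at least $x_0^2\exp(c\eps^{-2})$.

(ii) In the singular game, every $u\in\cU$ has defect $\|\Lambda^0(u)\|\ge\eta|x_0|$.
\end{theorem}

{\bf Proof.} We use Proposition \ref{Pr:rep} on the whole horizon, in forward time. We first show that
\begin{equation}\label{betabound}
\E\int_0^T|\beta|^2dt\le K\eps^{-2}\|\Lambda\|^2 .
\end{equation}
Put $\bar h=h_1+h_2$ and
\[
Y=(\bar hY_0,Y_1,Y_2),\qquad Z=(Z_1,Z_2),\qquad F=|\Lambda|+|Y|+|Z|,\qquad g=\frac{\bar hn}{M_1+\eps}.
\]
If $\bar h=0$, then $g=0$. If $\la\ge1$, then $2\theta\ge1$, so $g^2\le KU/M_1^2$. In both cases \eqref{L1} gives $\int_0^Tg^2\le K$.

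Since $m_*>0$, we have $M_2\asymp M_1$. By \eqref{Lbeta} and Lemma \ref{Lm:matrix}, $|\beta|\le KF/(M_1+\eps)$. So by \eqref{Yi}--\eqref{Y0}, the drift of $Y$ is bounded by $K(1+g)F$. It\^o's formula and Young's inequality give
\begin{align*}
\E|Y_t|^2+\E\int_t^T|Z|^2ds&\le K\,\E\int_t^T(1+g)|Y|F\,ds\\
&\le\frac12\E\int_t^T(|Z|^2+|\Lambda|^2)ds+K\int_t^T(1+g^2)\E|Y_s|^2ds .
\end{align*}
Gronwall's inequality now yields $\E\int_0^TF^2dt\le K\|\Lambda\|^2$, with $K$ independent of $\eps$. This proves \eqref{betabound}.

Next, $|u|^2\ge\frac12|\alpha|^2X^2-|\beta|^2$. Let $\hat\xi(t)=e^{Kt}\xi(t)$, with $K$ as in \eqref{moment}, and put $\chi=\frac\delta4|\alpha|^2$ and $f=\frac\delta2e^{Kt}\E|\beta_t|^2$. By \eqref{moment}, \eqref{betabound} and Theorem \ref{Th:state}, there are constants $c_0,c_1,K_1>0$ such that, for small $\eps$,
\[
\frac{d\hat\xi}{dt}\ge\chi\hat\xi-f,\qquad\hat\xi\ge c_0x_0^2,\qquad\int_0^T\chi\ge2c_1\eps^{-2},\qquad\int_0^Tf\le K_1\eps^{-2}\|\Lambda\|^2 .
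\]
Choose $\eta^2=c_0c_1/K_1$ and suppose that $\|\Lambda\|\le\eta|x_0|$. The function $\zeta(t)=\hat\xi(t)-\int_t^Tf$ satisfies
\[
\frac{d\zeta}{dt}\ge\chi\hat\xi\ge\chi\max\{\zeta,c_0x_0^2\},\qquad\zeta(0)\ge x_0^2(1-c_0c_1\eps^{-2}).
\]
Take $t_1$ with $\int_0^{t_1}\chi=c_1\eps^{-2}$. The second entry of the maximum gives $\zeta(t_1)\ge x_0^2$. The first entry then gives $\hat\xi(T)=\zeta(T)\ge x_0^2\exp(c_1\eps^{-2})$. Together with \eqref{costsize}, this proves (i).

For (ii), note that $\Lambda^\eps(u)=\Lambda^0(u)+\eps Ru$. If $\|\Lambda^0(u)\|<\eta|x_0|$, then (i) applies to the same $u$ for all small $\eps$. This gives $\E X_T^2=\infty$, which is impossible for $u\in\cU$.\hb

\subsection{The quadratic term of the expected state}

Now let $\la_1=\la_2=0$. Unlike $\Ga_i$, the function $N_i$ tends to zero together with $U$, and the blow-up is slower.

\begin{theorem}\label{Th:variance}
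Assume (H) with constant coefficients and $\la_1=\la_2=0$. Suppose that the singular system breaks down at $T_0<T$. Then $Q_1=0$ in the numbering of Section 4.1, and the following hold.

(i) If $Q_2=0$, then $\cE(\eps)\asymp\eps^{-2/(1+\la)}$.

(ii) If $Q_2>0$, then $\cE(\eps)\ge c\eps^{-1/(1+\la)}$ for small $\eps$. If also $l=1$, then $\cE(\eps)\asymp\eps^{-1/(1+\la)}$.
\end{theorem}

{\bf Proof.} Theorem \ref{Th:singular}(iii) shows that $Q_1=0$, so $M_1=G_1U$. By \eqref{EI}, it is enough to estimate $\cI(\eps)$. Let $V=U/n$, a multiple of the ratio $M_1/N_1$ used in \cite{HJZ,ZZ} when $h_1>0$. Then $V\asymp U^{1-\theta}$ and $\dot V=(|C|^2+C'D\alpha)V$. Put
\[
\nu=|C|^2-(1+\la)(w_1+w_2),\qquad \omega=(w_1h_1+m_*w_2h_2)/G_1 .
\]
By \eqref{key},
\begin{equation}\label{V}
\dot V=\nu V+\frac\la{G_1}(w_1h_1+mw_2h_2)+O\Big(\frac{\eps|\alpha|}n\Big).
\end{equation}

We claim that $\omega<0$. Suppose that $\omega\ge0$, and take $\eps=0$. If $Q_2=0$, then $m\equiv m_*$ and \eqref{V} gives $V\ge e^{\nu\tau}$. If $Q_2>0$, then $m_*=0$ and $w_1h_1\ge0$. In that case \eqref{key} gives $a\ge-K(1+n/M_2)$, so $\int_0^\tau a\ge-K$ by \eqref{L1}. In both cases $U^0$ stays away from zero, a contradiction.

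By the claim and Lemma \ref{Lm:near}(ii), there are $\sigma,c_0>0$ such that, for small $\eps$,
\begin{equation}\label{Vineq}
\dot V\le-2c_0+K\frac{\eps|\alpha|}n\quad\text{on }\cT_\sigma .
\end{equation}
Moreover, $V^\eps(T_0)\to0$ as $\eps\downarrow0$.

\medskip
{\it Proof of (i).} We first show that $U\ge c\eps$. Since $\omega\ne0$, we have $h_iD_i'C\ne0$ for some $i$. Hence
\[
s_0=\sum_{i=1}^2h_i\,C'D_iR_i^{-1}D_i'C>0 .
\]
Let $\rho>0$ be small, and suppose that $U=\rho\eps$ at some time. Since $M_i=G_iU$, at that time $(\eps R+MD'D)^{-1}=\eps^{-1}(R^{-1}+O(\rho))$. So \eqref{alpha} gives
\[
C'D\alpha\ge\frac{\la n}\eps(s_0-K\rho)-K .
\]
Fix $\rho$ so that $K\rho\le s_0/2$. Since $n/\eps\ge c\rho^\theta\eps^{\theta-1}$, we get $\dot U>0$ at any such time, provided $\eps$ is small. As $U(0)=1$, the function $U$ never reaches $\rho\eps$.

It follows that $n\ge c\eps^\theta$. Integrating \eqref{Vineq} over $[T_0,T_0+\sigma]$ gives
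\[
0<V^\eps(T_0)-2c_0\sigma+K\eps^{1-\theta}\int_{T_0}^{T_0+\sigma}|\alpha|\,d\tau .
\]
So $\cI(\eps)\ge c\eps^{2(\theta-1)}$. The matching upper bound is in Theorem \ref{Th:upper}.

\medskip
{\it The lower bound in (ii).} By \eqref{gain} and $V\le K$, we have $|\alpha|\le Kn/U$. So the last term in \eqref{Vineq} is at most $K\eps/U$. Hence there is a constant $K_2$ such that $\dot V\le-c_0$ at the points of $\cT_\sigma$ where $U\ge K_2\eps$. Since $V>0$ and $V^\eps(T_0)\to0$, for small $\eps$ the function $U$ reaches $K_2\eps$ no later than $T_0+\sigma$.

Let $\tau_2$ be the first time it does so, and let $\tau_1$ be the last time before $\tau_2$ at which $U=2K_2\eps$. Since $U^\eps\to U^0>0$ uniformly on $[0,T_0-\sigma]$, we have $[\tau_1,\tau_2]\subset\cT_\sigma$ for small $\eps$. Therefore
\[
\tau_2-\tau_1\le\frac{V(\tau_1)}{c_0}\le K\eps^{1-\theta},\qquad \log2=-\int_{\tau_1}^{\tau_2}a\,d\tau\le K\int_{\tau_1}^{\tau_2}(1+|\alpha|)d\tau .
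\]
Thus $\int_{\tau_1}^{\tau_2}|\alpha|\ge c$, and the Cauchy--Schwarz inequality gives $\cI(\eps)\ge c\eps^{\theta-1}$.

\medskip
{\it The upper bound in (ii) for $l=1$.} By \eqref{supgain}, $\dot M_2\ge Q_2-K\eps^{\theta-1}M_2$. So $M_2\ge c\eps^{1-\theta}$ on $[0,T]$. Put $\psi=1+n/M_2$ and $\varphi(x)=x^\theta/(x+\eps)$. Using \eqref{L1}, we have
\begin{equation}\label{phipsi}
\psi\le K\eps^{\theta-1},\qquad\varphi\le\eps^{\theta-1},\qquad\int_0^T\psi\,d\tau\le K .
\end{equation}
Write $D'D=S=(S_{ij})$, $b_i=D_i'C$ and $s=S_{22}+\eps R_2/M_2$. Then $s\to S_{22}$ uniformly as $\eps\downarrow0$. The second row of \eqref{alpha}, divided by $M_2$, gives $\alpha_2=-(S_{12}/s)\alpha_1+O(\psi)$. The first row then gives
\[
\alpha_1=\frac{\la h_1b_1n}\Delta+O(\psi),\qquad\Delta=\eps R_1+M_1\Big(S_{11}-\frac{S_{12}^2}s\Big)\asymp U+\eps .
\]
Hence $|\alpha|\le K(\varphi(U)+\psi)$ and
\[
C'D\alpha=h_1b_1\Big(b_1-\frac{b_2S_{12}}s\Big)\frac{\la n}\Delta+O(\psi).
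\]
The factor in front of $\la n/\Delta$ converges uniformly to $h_1w_1\det S/S_{22}$, which is negative because $\omega<0$. So, for small $\eps$,
\[
c\,\varphi(U)\le-\dot U/U+K\psi\quad\text{on }[0,T].
\]
Multiply by $\varphi(U)$, integrate, and use \eqref{phipsi}. Since $0<\theta<1$, we obtain
\[
c\int_0^T\varphi(U)^2d\tau\le\int_0^\infty\frac{x^{\theta-1}}{x+\eps}\,dx+K\eps^{\theta-1}\le K\eps^{\theta-1}.
\]
By \eqref{phipsi}, also $\int_0^T\psi^2\le K\eps^{\theta-1}$. Therefore $\cI(\eps)\le K\eps^{\theta-1}$.\hb

\subsection{Existence of games with the extremal rates}

We first determine which state equations allow a blow-up.

\begin{theorem}\label{Th:criterion}
Fix constant $A,C,D$ and $\la$ as in (H), and let $w_1,w_2$ be given by \eqref{w}.

(i) If $w_1,w_2\ge0$, then for every $T$ and all costs satisfying (H), the singular game has a unique equilibrium and $\sup_{0<\eps\le1}\cE(\eps)<\infty$.

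(ii) Suppose that $\min\{w_1,w_2\}<0$, and let $T>0$. Take $G_i=h_i=Q_i=1$ and $R_i=I$. Then there are $\la_1,\la_2\ge0$ for which the singular game has no equilibrium and $\cE(\eps)\asymp\eps^{-2}$.
\end{theorem}

{\bf Proof.} Part (i) is contained in Theorem \ref{Th:singular}. For (ii) we may assume that $w_1<0$, since $Q_1/G_1=Q_2/G_2$. Take $\la_2=0$. Then $m\equiv1$, and at $\eps=0$ equation \eqref{M1} reads
\[
\dot M_1=\kappa M_1+1+\la(1+\la)\big[(w_1+w_2)n+w_1\la_1e^{A\tau}\big],\qquad n\le e^{\gamma\tau}M_1^\theta .
\]
Choose $\la_1$ so large that the right side is at most $-2/T$ whenever $M_1\le1$ and $\tau\le T$. Since $M_1(0)=1$, the system breaks down at some $T_0\le T/2$, with slope $\Psi\le-2/T$. Now apply Theorems \ref{Th:singular}(ii) and \ref{Th:state}.\hb

{\bf Remark.} We have $w_1=|D_1z_1|^2+z_1'D_1'D_2z_2$, and $z$ ranges over $\R^{2l}$ as $C$ varies. The formula for $w_2$ is symmetric. Hence case (i) holds for every $C$ if and only if $D_1'D_2=0$. Any correlation between the noises controlled by the two players allows a blow-up for a suitable $C$.

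\medskip
Besides $B=\la D'C$, the existence theorems of \cite{ZZ} assume $G_i\ge h_i>0$ or $G_1\ge h_1\ge1$, together with
\begin{equation}\label{ZZcond}
\frac{|C|^2}{2l}D'D-(\la+1)D'CC'D\succeq0,\qquad |C|^2-(\la+1)C'D(D'D)^{-1}D'C\ge0 .
\end{equation}
The first inequality is for positive control weights and the second for the singular case. Our last theorem shows that the worst rates occur under all of these conditions at once.

\begin{theorem}\label{Th:main}
Let $\la>0$ and $T>0$, and choose $k$ such that
\begin{equation}\label{k}
\frac{\la(k-1)}2\ge\max\{1+\la+\la^2,\,2\}+\frac1T .
\end{equation}
Take $l=1$, $d=3$, $A=0$, $B_i=\la D_i'C$ and
\[
C=\begin{pmatrix}1\\0\\1+\la\end{pmatrix},\quad D_1=\begin{pmatrix}k\\1\\0\end{pmatrix},\quad D_2=\begin{pmatrix}k+1\\1\\0\end{pmatrix},\qquad R_i=h_i=G_1=1,\quad G_2=2 .
\]
Then both inequalities in \eqref{ZZcond} hold. Each of the following four games satisfies (H) and behaves as shown.
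\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|l|l}
 & $(Q_1,Q_2)$ & $(\la_1,\la_2)$ & $\cE(\eps)$ as $\eps\downarrow0$ & singular game\\ \hline
(a) & $(1,2)$ & $(0,0)$ & bounded & unique equilibrium\\
(b) & $(0,2)$ & $(0,0)$ & $\asymp\eps^{-1/(1+\la)}$ & no equilibrium\\
(c) & $(0,0)$ & $(0,0)$ & $\asymp\eps^{-2/(1+\la)}$ & no equilibrium\\
(d) & $(1,2)$ & $(1,1)$ & $\asymp\eps^{-2}$ & no equilibrium
\end{tabular}
\end{center}
In cases (b)--(d), $\log(J_i^\eps(0,x_0;u^\eps)/x_0^2)$ has the same order as $\cE(\eps)$ for both players. If $\la\ge1$, the conclusions of Theorem \ref{Th:approx} hold in case (d).
\end{theorem}

{\bf Proof.} The vectors $D_1,D_2$ are independent, so (H) holds. The projection of $C$ on their span is $(1,0,0)'=D_2-D_1$. Hence
\[
z=(-1,1),\qquad w_1=-k,\qquad w_2=k+1,\qquad\nu=1+\la+\la^2,\qquad\kappa=1 .
\]
We have $(C'Dy)^2\le|Dy|^2$ for all $y\in\R^2$, and $|C|^2=1+(1+\la)^2\ge2(1+\la)$. This gives the first inequality in \eqref{ZZcond}. The second says that $\nu\ge0$.

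Case (a) follows from Theorem \ref{Th:singular}(i) and (iii).

In cases (b) and (c) we have $m\le1/2$. At $\eps=0$, equation \eqref{V} gives
\[
\dot V\le\nu V-\frac{\la(k-1)}2,\qquad V(0)=1 .
\]
By \eqref{k}, $V$ decreases, and $\dot V<-1/T$ for $\tau>0$. So the system breaks down at some $T_0<T$, and Theorems \ref{Th:singular}(ii) and \ref{Th:variance} apply.

In case (d) we have $m\equiv1/2$. At $\eps=0$, equation \eqref{M1} gives
\[
\dot M_1=M_1+1-\frac{\la(1+\la)(k-1)}2(n+1),\qquad M_1(0)=1 .
\]
By \eqref{k}, the right side is at most $-(1+\la)/T$ while $M_1\le1$. So the system breaks down transversally at some $T_0<T$. Theorems \ref{Th:singular}(ii) and \ref{Th:state} apply, and so does Theorem \ref{Th:approx} if $\la\ge1$.

The statement on the costs follows from \eqref{costsize}.\hb

{\bf Remark.} The values $\la=T=1$ and $k=9$ satisfy \eqref{k}. In case (c) the singular system then reduces to $\dot V=3V-4$, so $V=(4-e^{3\tau})/3$ and $T_0=\frac13\log4$. This is an explicit counterexample to Theorems 4.4 and 4.5(ii) of \cite{ZZ}. The singular case is stated there by analogy with Theorem 4.3, whose proof discards a term as if it were non-negative. For zero control weights that term is $w_1+(h_2/h_1)mw_2$, which equals $-4$ in this example.

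\medskip
{\bf Remark.} For constant coefficients, we have not determined the exact order of $\cE(\eps)$ in three situations: the critical horizon $T=T_0$; the case $\Psi=0$ with $(\la_1,\la_2)\ne(0,0)$; and Theorem \ref{Th:variance}(ii) with $l\ge2$. In each of them $\cE(\eps)\to\infty$, and the bounds of Theorem \ref{Th:upper} hold.

\end{document}
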